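# How Small Can the Losses Be in Semi-Random Kidney Exchange?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-random model of Blum and Gölz, strategic hospitals own the at most $n$ nodes of a worst-case directed graph, and each edge between hospitals is added with probability $p$. Their mechanism selects a chain from an altruistic donor that competes with every chain whose segments within each hospital have average length at least $s$. Its welfare, individual rationality, and incentive compatibility all hold up to factors $1\pm o(1)$. We study how far these error terms can be reduced.

We prove a lower bound that trades the welfare loss against the violation of individual rationality. It holds for all mechanisms, already with two hospitals. We also give a mechanism, not polynomial-time, that matches it. For $p=n^{-c}$ and $s=n^{\sigma}$ with $1<c<2$ and $c/2<\sigma<1$, the optimal common error of the three guarantees is $\Theta(\log n/(ps^2))$.

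Exact individual rationality has its own threshold in this range. For $\sigma<2c/3$, it can cost almost all welfare. For $\sigma>2c/3$, the optimal welfare loss is $\Theta(\log n/(p^2s^3))$.

The upper bounds are compatible with matching-time incentive compatibility within any fixed factor greater than one, whereas the exact version of that property can cost almost all welfare throughout the range. Our positive results also hold when the adversary adds edges between hospitals after seeing the random ones, a case that Blum and Gölz left open.

## 1 Introduction

A hospital that receives an altruistic kidney donor can start a chain of transplants among its own patient–donor pairs, or it can bring the donor to a multi-hospital exchange. The exchange can usually build a longer chain. To attract the donor, however, it should promise that the hospital's own patients will receive no fewer transplants. This promise is called *individual rationality*. The exchange must also discourage hospitals from hiding pairs and from diverting the chain once it reaches them.

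On worst-case graphs, these goals conflict with welfare. Blum and Gölz [5] showed that very few random edges resolve the conflict. Suppose that each edge between hospitals is added with probability $p$, and that $ps^2\in\omega(\log^5 n)$. Their mechanism then nearly matches the longest chain whose segments in each visited hospital have average length at least $s$, and no hospital gains more than a factor $1+o(1)$ by manipulating.

These guarantees still ask the owner of the altruist to give up some transplants. Can that loss be eliminated? If not, how small can it be, and at what price in welfare? The lower bounds in [5] do not address these questions, since they concern either graphs without random edges or a stronger benchmark.

### 1.1 Our Techniques and Results

Let $\varepsilon$ be the fraction of its stand-alone utility that the altruist's hospital may lose, and let $\delta\ge\varepsilon$ be the permitted relative loss in welfare. For $p\le 1/s$ and $(\log n)/s\le\delta\le n^{-\Omega(1)}$, we show that the boundary of the achievable pairs is, up to constant factors,

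$$p^2s^3\,\delta\,(\varepsilon s+\log n)=\log^2 n .$$

Theorem 3 is the lower bound and Theorem 9 is the upper bound. The two ends of this curve give our main result.

**Corollary 11 (informal).** *Let $p=n^{-c}$ and $s=\lfloor n^\sigma\rfloor$, with $1<c<2$ and $c/2<\sigma<1$. The optimal common error for welfare, individual rationality, and hiding is $\Theta(\log n/(ps^2))$. Under exact individual rationality, the optimal welfare loss is $\Theta(\log n/(p^2s^3))$ if $\sigma>2c/3$, and it tends to $1$ if $\sigma<2c/3$.*

If the other errors need only tend to zero, the answer involves no logarithms. For $ps^2\in\omega(\log n)$ and $s\le n/4$, the theorem of Blum and Gölz holds with exact individual rationality *if and only if* $p^2s^3\to\infty$ (Theorem 5). Thus, for linear $s$ and $p=n^{-c}$, the range $1<c<2$ splits at $c=3/2$.

The mechanism of [5] joins two paths by a single random edge, which loses about $p^{-1/2}$ nodes. This is not optimal. A chain can enter a path in the middle and collect the skipped part later, so a lower bound must exclude chains that cross between hospitals any number of times. We show that a nearly spanning chain contains a *ladder*: a sequence of edges, each entering a path just after the place where the previous one leaves it. Ladders can be counted without regard to the order in which the chain uses their edges.

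For the upper bound, we grow such ladders by a branching process and use path rotations to keep the result connected. The resulting cuts could give hospitals new opportunities to divert the chain, so we confine them to a small initial part of each path.

### 1.2 Related Work

The closest work is [5]. We take from it the model, the benchmarks, and the idea of giving each hospital a quota of internal paths. Our lower-bound instances are small-scale versions of its worst-case forks; the new part is the proof that random edges cannot repair them. The analysis in [5] gives errors $O(1/\log n)$, and we know of no earlier lower bound on these errors.

Ashlagi and Roth [2] study the cost of individual rationality in dense random graphs, and Ashlagi et al. [1] give truthful mechanisms for pairwise exchange. Blum et al. [4] obtain approximate individual rationality for short cycles when ownership is random. Csáji and Nguyen [7] bound the number of additional altruists needed to stabilize an exchange against coalitions.

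Adding random edges to an arbitrary graph was studied by Bohman, Frieze, and Martin [6]. Our rotations adapt those of Pósa [11] and Frieze's double rotations for directed graphs [9]; see [8] for a recent application. In our setting, most nodes have no random edge, each rotation discards nodes, and the new edges must alternate between hospitals. Our logarithmic factor has the same origin as the one for shortest paths under random weights [10]. We use standard Chernoff bounds [3].

## 2 Model

We follow [5]. An *instance* is a directed graph with at most $n$ nodes, partitioned among any number of hospitals. One node is the altruist $\alpha$, and its hospital is $a$. Edges within a hospital are *internal*, and the others are *cross edges*. Every possible cross edge is also added independently with probability $p$. We call these edges *random* and the instance's own cross edges *planted*.

An *oblivious* adversary fixes all its edges in advance. An *adaptive* adversary fixes the internal edges in advance but plants cross edges after seeing the random ones; this is the model "IRAB" of [5, Section 6]. Our lower bounds use the oblivious adversary, and our upper bounds allow the adaptive one.

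Each hospital reports a subset of its nodes, with $\alpha$ always reported. The mechanism sees the induced subgraph and returns a simple path $\pi$ from $\alpha$. Its length $|\pi|$ is its number of nodes, and the utility $u_i$ counts those owned by hospital $i$. A *segment* is a maximal internal subpath. We write $\pi_{IR}$ for a longest internal path from $\alpha$.

For an integer $s\ge1$, the benchmark $\mathit{SOpt}^s$ is the longest path from $\alpha$ whose segments all have length at least $s$. The stronger benchmark $\mathit{AvgOpt}^s$ requires only that each visited hospital's segments have average length at least $s$. A benchmark is empty if no path qualifies.

On a given graph, let $\pi$ and $u_i$ refer to truthful reports. The mechanism is

- **$\delta$-efficient** if $|\pi|$ is at least $1-\delta$ times the length of the benchmark;
- **$\varepsilon$-IR** if $u_a\ge(1-\varepsilon)|\pi_{IR}|$;
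- **$\gamma$-IC** if no hospital $i$ obtains more than $(1+\gamma)u_i$ by hiding nodes while the others are truthful;
- **$\eta$-MTIC** (matching-time incentive compatible) if no hospital $i$ obtains more than $(1+\eta)u_i$ when it may additionally *divert* the returned path. To divert is to stop the path at one of the hospital's nodes and continue along an internal path of unvisited, possibly hidden, nodes.

The first two terms also apply to individual paths. Our lower bounds use $\mathit{SOpt}^s$, and our upper bounds use $\mathit{AvgOpt}^s$.

## 3 Lower Bounds

The results in this section show that no acceptable path exists. They therefore apply to randomized mechanisms and to mechanisms that know the whole instance.

### 3.1 Exact Guarantees

**Proposition 1.** *For every integer $M\ge1$, there is a two-hospital instance with $(M+1)s+1$ nodes and $|\mathit{SOpt}^s|\ge(M+1)s$ on which, with probability at least $1-2Mps-M^2p^2s^3$, the only $0$-IR path has length $s+1$.*

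*Proof.* Hospital 1 owns a path $x_1\dots x_{s+1}$ with $x_1=\alpha$, and hospital 2 owns a path $y_1\dots y_{Ms}$. Plant $x_s\to y_1$.

With probability at least $1-2Mps$, no random edge touches $x_{s+1}$. A $0$-IR path then ends with $x_sx_{s+1}$ and avoids the planted edge. If it first leaves hospital 1 at $x_j$, one random edge leaves $x_j$ and another enters $x_{j+1}$. The probability that this is possible for some $j$ is at most $s(pMs)^2$. ∎

**Proposition 2.** *For all integers $M\ge1$ and $1\le d\le s$, there is a two-hospital instance with at most $(M+3)s$ nodes and $|\mathit{SOpt}^s|\ge(M+1)s$ on which, with probability at least $1-4(M+3)psd$, every path from $\alpha$ longer than $2s$ lets some hospital gain $d$ by diverting.*

*Proof.* Take paths $x_1\dots x_s$ and $y_1\dots y_{Ms}$ in the two hospitals, with $x_1=\alpha$, and plant $x_s\to y_1$. Give each hospital a further path of $d$ nodes, its *dead end*, with edges from all the hospital's other nodes to the start of the dead end.

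With the stated probability, no random edge touches a dead end, so a path can enter at most one of them. A path longer than $2s$ visits both hospitals. A hospital whose dead end is unvisited can divert into it at its last node on the path. ∎

Hence exact matching-time incentive compatibility rules out any constant fraction of the benchmark when $ps\to0$ and $s\in o(n)$.

### 3.2 Trading Welfare Against Individual Rationality

**Theorem 3.** *There is a constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0\le\varepsilon\le\delta$, and $\Lambda=\ln(1/\delta)$. Suppose that $\delta s\ge\Lambda$ and*

$$p^2s^3\,\delta\,(\varepsilon s+\Lambda)\le10^{-4}\Lambda^2 .$$

*Then there is a two-hospital instance with $4s$ nodes on which, with probability at least $1-\sqrt\delta$, no path from $\alpha$ is both $\varepsilon$-IR and $\delta$-efficient.*

The internal edges of our instance form two paths, $X=x_1\dots x_N$ in hospital 1 and $Y=y_1\dots y_N$ in hospital 2, with $x_1=\alpha$. The words *higher* and *lower* refer to these indices. The following lemma shows that a nearly spanning path cannot improve on the planted edges.

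**Lemma 4.** *Let $1\le A\le B\le N$ be integers and let $0<L\le B$. Put $w_X=1+A/L$ and $w_Y=1+B/L$, and suppose that $(pN)^2w_Xw_Y\le\frac12$. With probability at least $1-48Le^{2L}B/N$, the following holds for every set of planted edges from the last $A$ nodes of $X$ to the first $B$ nodes of $Y$.*

*Every path from $x_1$ that misses fewer than $A$ nodes of $X$ and fewer than $B$ nodes of $Y$ uses a planted edge from its highest node in $X$ to its lowest node in $Y$.*

*Proof.* Let $T$ consist of the last $A$ nodes of $X$ and the first and last $B$ nodes of $Y$. A *ladder* is a sequence of distinct random edges $e_1,\dots,e_t$, with $t\ge1$, such that:

1. the head of $e_1$ and the tail of $e_t$ lie in $T$;
2. for $j<t$, the head of $e_{j+1}$ lies in the same hospital as the tail of $e_j$ and is higher (the number of nodes strictly between them is a *gap*);
3. the gaps in $X$ sum to at most $A$, and those in $Y$ to at most $B$.

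*If there is no ladder, the conclusion holds.* Consider a path $\pi$ as in the statement. It enters its lowest node in $Y$ by a cross edge $e_1$. Given $e_j$, stop if its tail is the highest visited node of its hospital. Otherwise, take the next higher visited node of that hospital. This node's only internal predecessor is either unvisited or the tail of $e_j$. So $\pi$ enters it by a cross edge, which we call $e_{j+1}$.

The map $e_j\mapsto e_{j+1}$ is injective and never produces $e_1$. The process therefore stops with distinct edges $e_1,\dots,e_t$. Their gaps count disjoint sets of missed nodes, so conditions 2 and 3 hold.

Suppose that some $e_j$ is not planted, and take a maximal run of consecutive edges that are not planted. Its first head is the lowest visited node of $Y$ or lies above the tail of a planted edge. Its last tail is the highest visited node of a hospital or lies below the head of a planted edge. All such nodes belong to $T$, so the run is a ladder, a contradiction.

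Thus every $e_j$ is planted. The $e_j$ alternate in direction, whereas planted edges all go from $X$ to $Y$. Hence $t=1$, as claimed.

*Ladders are unlikely.* The number of vectors of $j$ nonnegative integers with sum at most $A$ is at most $z^{-A}(1-z)^{-j}$ for every $z\in(0,1)$. Taking $z=A/(A+L)$ bounds it by $e^Lw_X^{\,j}$. The same holds for $B$ and $w_Y$.

A ladder with $t$ edges has $t+1$ *stations*, alternating between the hospitals: the head of $e_1$, the $t-1$ pairs in condition 2, and the tail of $e_t$. An outer station in $Z\in\{X,Y\}$ has at most $2Lw_Z$ possible positions. An inner station is determined by one of $N$ positions and its gap.

Put $d_Z=pNw_Z$. For a fixed alternating word $Z_0\dots Z_t$, the expected number of ladders is at most

$$4L^2e^{2L}\,p^tN^{t-1}\prod_{j=0}^t w_{Z_j}=\frac{4L^2e^{2L}}{pN^2}\prod_{j=0}^t d_{Z_j}.$$

Since $d_X\le d_Y$ and $d_Xd_Y\le\frac12$, the last product sums, over alternating words of length at least two, to

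$$\sum_{j\ge1}(d_Xd_Y)^j(2+d_X+d_Y)\le 4d_Xd_Y(1+d_Y)\le6d_Y .$$

Using $w_Y\le2B/L$, the expected number of ladders is at most $48Le^{2L}B/N$. ∎

*Proof of Theorem 3.* Take $\delta_0\le e^{-5}$, so that $\delta s\ge\Lambda\ge5$. Set

$$N=2s,\qquad A=\lfloor\varepsilon N\rfloor+2,\qquad B=\lceil8\delta s\rceil,\qquad L=\Lambda/5,$$

and plant the single edge $x_{N-A+1}\to y_1$.

We have $w_X\le10(\varepsilon s+\Lambda)/\Lambda$ and $w_Y\le46\delta s/\Lambda$. Thus $(pN)^2w_Xw_Y\le1840\cdot10^{-4}<\frac12$, and Lemma 4 applies. Its failure probability is $O(\Lambda\delta^{3/5})$, which is at most $\sqrt\delta$ for small $\delta_0$.

The planted edge gives $|\mathit{SOpt}^s|\ge2N-A+1$. A $\delta$-efficient path therefore misses at most $A-1+4\delta s<B$ nodes. If it is also $\varepsilon$-IR, it misses at most $A-2$ nodes of $X$. By Lemma 4, its highest node in $X$ is $x_{N-A+1}$, so it misses at least $A-1$ nodes of $X$. This is a contradiction. ∎

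### 3.3 Discussion of Lower Bounds

For $\varepsilon=\delta$, Theorem 3 excludes errors below a constant times $\ln(1/\delta)/(ps^2)$. For $\varepsilon=0$, the barrier rises to $\ln(1/\delta)/(p^2s^3)$. The reason is that the chain can now leave $X$ only where it can return to the very next node, and only about $p^2s^3$ such places exist.

Dropping individual rationality does not remove the first barrier for deterministic mechanisms. Appendix A derives it from incentive compatibility alone.

## 4 A Simple Mechanism and the Threshold for Individual Rationality

Our mechanism computes a target for each hospital from internal edges alone, and then looks for a path that meets the targets. Its parameters are $s$, an integer $r\ge2$, and numbers $0\le\varepsilon\le\delta\le1/r$.

In the reported graph, let $f_i(k)$ be the largest total length of at most $k$ disjoint internal paths of hospital $i$. Define

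$$b_i=\max\{k\ge0:f_i(k)\ge ks\},\qquad m_i=\min\Big\{b_i,\sum_{j\ne i}b_j\Big\},\qquad k_i=rm_i,\qquad t_i=f_i(k_i).$$

Hospital $i$ is *active* if $k_i>0$. The report is *open* if some hospital is active and $\mathit{AvgOpt}^s$ is nonempty, and *closed* otherwise. A path from $\alpha$ is *admissible* if:

- **(A1)** $(1-\delta)t_i\le u_i\le(1+\delta)t_i$ for every $i$;
- **(A2)** for every $i$, all but at most $2t_i/r$ of its nodes on the path lie in at most $k_i+1$ segments;
- **(A3)** $u_a\ge(1-\varepsilon)|\pi_{IR}|$.

> **Mechanism 1.** If the report is open and has an admissible path, return one. Otherwise, return $\pi_{IR}$.

**Theorem 5.** *Let $p$, $s$, and $\varepsilon\ge0$ vary in $n$, with $s\le n/4$, $ps^2\in\omega(\log n)$, and $\varepsilon\to0$. There is a mechanism that, on every sequence of instances, is with high probability $o(1)$-efficient, $o(1)$-MTIC, and $\varepsilon$-IR if and only if*

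$$p^2s^3(1+\varepsilon s)\to\infty .$$

*This holds for both benchmarks and both adversaries.*

Taking $\varepsilon=0$ gives the threshold for exact individual rationality. Taking $\varepsilon=1/(ps^2)$ extends [5, Theorem 8] to the adaptive adversary. We first prove three lemmas, which Section 5 also uses.

**Lemma 6.** *The following hold.*

1. *$f_i(k)/k$ is nonincreasing in $k\ge1$, and $t_i\ge m_is=k_is/r$.*
2. *The active hospitals can be listed in a cyclic sequence in which $i$ occurs $k_i$ times and neighboring terms differ.*
3. *If the report is open, then $a$ is active, and $\mathit{AvgOpt}^s$ has at most $2m_i$ segments and at most $t_i$ nodes in hospital $i$.*
4. *Hiding nodes cannot increase $k_i$ or $t_i$, and cannot open a closed report.*

*Proof.* Keeping the longest paths of a family shows that $f_i(k)/k$ is nonincreasing. Since $m_i\le b_i$, we get $t_i\ge f_i(m_i)\ge m_is$.

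For item 2, let $j$ maximize $b_j$. Then $m_i=b_i$ for $i\ne j$, and $m_j$ lies between the maximum and the sum of these numbers. Now apply [5, Lemma 3]: colored balls can be arranged cyclically with different neighboring colors if no color has more than half of them.

For item 3, an open report has $b_a\ge1$ and at least two positive $b_j$. The benchmark has at most $b_i$ segments in hospital $i$. Since owners alternate, it also has at most $1+\sum_{j\ne i}b_j\le2\sum_{j\ne i}b_j$ of them. Their number is thus at most $2m_i\le k_i$, and their total length is at most $t_i$.

Item 4 holds because deleting nodes creates no paths. ∎

**Lemma 7.** *If the truthful report is closed or has an admissible path, then Mechanism 1 is $\varepsilon$-IR, $\delta$-efficient, $4\delta$-IC, and $(10/r)$-MTIC.*

*Proof.* If the report is closed, the benchmark is empty or internal to $a$, so $\pi_{IR}$ is at least as long. Every manipulation yields an internal path from $\alpha$, and nobody gains.

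Otherwise, (A3) gives individual rationality, and (A1) with Lemma 6 gives efficiency. Let $k_i$ and $t_i$ denote the truthful values, and let hospital $i$ manipulate. If the mechanism returns an internal path from $\alpha$, then $i$ obtains at most $t_i$, even after diverting.

If it returns an admissible path, then $i$ has at most $(1+\delta)t_i$ nodes on it. In particular, an inactive hospital has none and cannot divert. If an active hospital diverts, all its segments but the last are segments of the returned path. By (A2) and $k_i\ge r$, it obtains at most

$$f_i(k_i+2)+2t_i/r\le(1+4/r)\,t_i .$$

Its truthful utility is at least $(1-\delta)t_i$. The claims follow from $\delta\le1/r\le\frac12$. ∎

It remains to find an admissible path under truthful reports, and we may assume that $a$ is active. Say that a path or cycle *serves* hospital $i$ if it has between $(1-\delta/2)t_i$ and $t_i$ nodes of $i$, all but at most $t_i/r$ of which lie on at most $k_i$ of its internal subpaths.

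Call the instance *tight* if $|\pi_{IR}|>(1-\delta/2)t_a$, and *slack* otherwise. This depends only on internal edges. In a tight instance, $|\pi_{IR}|\ge k_as/(2r)$.

**Lemma 8.** *(a) In a tight instance, consider a path from $\alpha$ that serves every $i\ne a$ and satisfies (A2) for $a$. If its nodes in $a$ are those of $\pi_{IR}$, with at most $\varepsilon|\pi_{IR}|/2$ omitted, then it is admissible.*

*(b) In a slack instance, let $D$ and $D'$ be sets of $h$ nodes in two different hospitals, determined by the internal edges. Let $\lambda=\lfloor\delta s/2\rfloor\ge1$. Except with probability $ne^{-p\lambda h}$, the following holds: if the report is open and some cycle serves all hospitals and contains $D\cup D'$, then an admissible path exists.*

*Proof.* Part (a) follows from $(1-\varepsilon/2)(1-\delta/2)\ge1-\delta$ and $|\pi_{IR}|\le t_a$.

For (b), consider every node that starts an internal path of $\lambda$ nodes, and fix one such path for it. Except with the stated probability, each fixed path has a random edge into $D\cup D'$. This event does not involve planted edges.

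Follow $\mathit{AvgOpt}^s$ to the start of its first segment of length at least $\lambda$. Then follow that node's fixed path and a random edge into $D\cup D'$. Before its last edge, this walk has at most $2m_i\lambda\le\delta t_i$ nodes of hospital $i$.

Extract from the walk a simple path from $\alpha$ that meets the cycle only in its last node, and continue once around the cycle. Condition (A1) holds. Opening the cycle splits at most one internal subpath, which gives (A2). Slackness gives (A3). ∎

*Proof of Theorem 5.* Suppose that $p^2s^3(1+\varepsilon s)\le K$ for infinitely many $n$. Fix a positive $\delta\le\delta_0$ with $K\delta\le10^{-4}$. Since $s\to\infty$ and $\varepsilon\to0$, Theorem 3 applies for all large such $n$. This proves necessity.

For sufficiency, let $r\to\infty$ so slowly that

$$r\varepsilon\le1,\qquad ps^2/r^4\in\omega(\log n),\qquad p^2s^3(1+\varepsilon s)/r^6\to\infty .$$

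Set $\delta=1/r$ and $w=\lfloor s/(8r^2)\rfloor$.

We prepare paths as in [5]. For each active $i$, take a family attaining $t_i$ and discard the paths shorter than $2w$. Then split suffixes of $2w$ nodes off a longest path until there are exactly $k_i$ paths. The longest path always has at least $s/r-2w\ge14w$ nodes, so this is possible.

Order all paths cyclically by Lemma 6. Except with probability $ne^{-pw^2}\to0$, a random edge leads from the last $w$ nodes of each path to the first $w$ nodes of the next. Discarding and stitching cost hospital $i$ at most $4wk_i\le\delta t_i/2$ nodes, so the resulting cycle serves all hospitals.

In the slack case, let $D$ and $D'$ be nodes $w+1,\dots,2w$ of the longest paths of two active hospitals. Lemma 8(b) completes the proof, since $p\lambda w\in\omega(\log n)$.

In the tight case, remove the $k_a$ paths of $a$ from the cyclic order. This leaves $k_a$ stitched *runs*, which we insert into $\pi_{IR}$. Put $v=1+\lfloor\varepsilon s/(8r)\rfloor$. Then $v\ge(1+\varepsilon s)/(16r)$ and $s/(rv)\to\infty$.

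Divide $\pi_{IR}$ into *sites* of $2v$ consecutive nodes. For each run in turn, we seek an unused site with two random edges: one from its first half to the run's first $w$ nodes, and one from the run's last $w$ nodes to its second half. At least $k_as/(8rv)$ sites are unused, and each works independently with probability at least $\min\{1,pvw\}^2/4$. So some run fails with probability at most $k_ae^{-k_a\xi}$, where

$$\xi=\frac{s}{32rv}\min\{1,pvw\}^2\to\infty .$$

This probability is at most $e^{-\xi}$ once $\xi\ge1$.

The insertions leave $a$ with $k_a+1$ segments and omit at most $2(v-1)k_a\le\varepsilon|\pi_{IR}|/2$ of its nodes. Lemma 8(a) applies. In both cases, Lemma 7 gives the guarantees. ∎

## 5 Matching the Lower Bound

### 5.1 Main Result

Mechanism 1 needs no change to reach the lower bound. We only need a better construction of admissible paths.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $n,r\ge2$ be integers, $p\le1/s$, and $0\le\varepsilon\le\delta\le1/(Cr)$. Suppose that*

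$$p^2s^3\,\delta\,(\varepsilon s+\ln n)\ge Cr^6\ln^2n .$$

*Then, against the adaptive adversary and with probability at least $1-1/n$, Mechanism 1 is $\varepsilon$-IR, $\delta$-efficient for $\mathit{AvgOpt}^s$, $4\delta$-IC, and $(10/r)$-MTIC.*

### 5.2 Inserting a Path by Rotations

Throughout this section, $\kappa=\lceil200\ln n\rceil$. The next lemma inserts a path into a cycle and controls the losses of the two hospitals separately. For $v=1$, the hosting hospital loses nothing.

**Lemma 10.** *Let $1\le v\le w$ and $\ell$ be integers with $\ell\ge3200\kappa w$ and $p\ell\sqrt{vw}\ge1600$. Fix*

- *a cycle $W$;*
- *an internal path $Q$ of hospital $j$, disjoint from $W$, with $|Q|\ge2\kappa w$, whose first and last $\kappa w$ nodes we call its ends;*
- *a subpath $H$ of $W$ with $\ell$ nodes, internal to a hospital other than $j$;*
- *a subpath $H'$ of $W$ or $Q$ with $\ell$ nodes, internal to $j$ and disjoint from the ends of $Q$.*

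*With probability at least $1-n^{-3}$ over the random edges between $H$ and the nodes of $H'$ and of the ends, $W$ and $Q$ can be merged into one cycle. The merge deletes only nodes and edges within $H$ and $H'$, and a prefix and a suffix within the ends of $Q$. It loses at most $\kappa(v-1)$ nodes of $H$ and at most $3\kappa w$ nodes of $j$.*

*Proof.* **Sites and links.** Divide $H$ into $N_1=\lfloor\ell/(2v)\rfloor$ sites of $2v$ consecutive nodes, and $H'$ into $N_2=\lfloor\ell/(2w)\rfloor$ sites of $2w$ nodes. Then $N_1\ge N_2\ge800\kappa$. The first half of a site is its *exit window*, and the second half is its *entry window*. Divide the initial end of $Q$ into $\kappa$ entry windows and its final end into $\kappa$ exit windows, each of $w$ nodes.

Put $\rho=\sqrt{N_1/N_2}$ and $q=200/\sqrt{N_1N_2}$. The hypotheses give

$$q\le\tfrac12\min\{1,pvw\}\le1-(1-p)^{vw}.$$

By independent thinning, we may therefore *link* each exit window to each entry window of the other hospital independently with probability exactly $q$, so that every link is witnessed by a random edge.

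**Rotations.** To *cut* a site is to delete the edge between its halves. Cutting some sites, at least one of them on $W$, splits $W\cup Q$ into paths, which we call *pieces*. An *arrangement* is an ordering of all pieces that begins with the start of $Q$, such that the exit window ending each piece but the last is linked to the entry window beginning the next. For the final piece of $Q$, any of its $\kappa$ last exit windows may be used.

A link from the final end of $Q$ to a site of $H$ gives an arrangement: first $Q$, then $W$ cut at that site.

Now take an arrangement that ends with an exit window in $H$, and in which at most $1\%$ of the sites of each of $H$ and $H'$ are cut. Scan it until half of the uncut sites of $H$ or of $H'$ have been passed. One of the two paths then has at least half of its uncut sites before this point, and the other has at least half after it. Split both groups into an earlier and a later half. This gives four sets, each containing at least a fifth of all sites of its path.

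Choose one site from each set, and name them $x,x'$ in $H$ and $y,y'$ in $H'$ as in the table below. Suppose that there are links

$$\text{current end}\to y,\qquad y\to x,\qquad x\to y',\qquad y'\to x',$$

each from an exit window to an entry window. Cutting the four sites splits the arrangement into stretches $R_0,\dots,R_4$, which can be reordered as follows.

| Earlier group | Order of the sites | New arrangement |
|---|---|---|
| $H'$ | $y,\ y',\ x',\ x$ | $R_0R_4R_1R_3R_2$ |
| $H$ | $x,\ x',\ y,\ y'$ | $R_0R_4R_3R_2R_1$ |

In both cases the new arrangement ends with the exit window of $x'$, so the operation can be repeated.

**Growing many arrangements.** We build generations $0,1,\dots,g^*$, where $g^*$ is the largest integer congruent to $1$ modulo $4$ with $2^{g^*}\kappa\le N_2/400$. Generation $0$ consists of the $\kappa$ exit windows at the end of $Q$. Later generations consist of sites, from $H$ for odd $g$ and from $H'$ for even $g$. No site is used twice. The sizes are

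$$n_g=2^g\kappa\quad(g\text{ even}),\qquad n_g=\lceil\rho\,2^g\kappa\rceil\quad(g\text{ odd}).$$

These sizes use at most $1\%$ of the sites of each path. Since $q\rho N_2=200$, they satisfy $qn_g\le1$ for all $g\le g^*$, and $qn_{g^*}\ge1/32$.

Each member after generation $0$ has a parent in the previous generation that is linked to it. Members of generation $0$ may have any site of $H$ as a child. A member of a generation $g\equiv1\pmod4$ carries an arrangement that ends with its exit window, and in which only it and its ancestor sites are cut. We require its descendants in the next four generations to lie in that arrangement's sets for $y,x,y',x'$, respectively. The rotation above then gives an arrangement to each member of generation $g+4$.

Suppose that generation $g<g^*$ has been built. The links out of its exit windows are still unexposed. Let $N\in\{N_1,N_2\}$ be the number of sites on the opposite path. Each member has at least $N/5-N/100\ge N/6$ permitted and unused children.

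An unused site permitted for $z\le n_g$ members is linked from one of them with probability $1-(1-q)^z\ge qz/2$, independently of the other sites. The number of sites reached thus has mean $\mu\ge qn_gN/12$. Since $qN_1=200\rho$ and $qN_2=200/\rho$, we have $\mu\ge\max\{2n_{g+1},16\kappa\}$.

By the Chernoff bound, at least $n_{g+1}$ sites are reached, except with probability $e^{-\mu/8}\le e^{-2\kappa}$. Keep exactly $n_{g+1}$ of them and choose a parent for each.

**Closing the cycle.** Finally, expose the links from generation $g^*$ to the $\kappa$ entry windows at the start of $Q$. None exists with probability at most $e^{-qn_{g^*}\kappa}\le e^{-\kappa/32}$. As $g^*\le\log_2n\le\kappa/2$, the total failure probability is at most $n^{-3}$.

Such a link closes an arrangement. Replace each link by a witnessing edge and trim each piece to the part between its incoming and outgoing edges. The windows at the two ends of a piece are disjoint, so this yields a single cycle.

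Only $g^*$ sites were cut. Each loses at most $2(v-1)$ nodes if it lies in $H$, and at most $2w$ if it lies in $H'$. The ends of $Q$ lose at most $2\kappa w$ nodes. The stated bounds follow. ∎

### 5.3 Proof of Theorem 9

By Lemma 7, it suffices to find an admissible path whenever the report is open. Assume that $a$ is active, and set

$$\ell=\Big\lfloor\frac{s}{12r^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{\delta s}{14r\kappa}\Big\rfloor,\qquad v=\max\Big\{1,\Big\lfloor\frac{\varepsilon s}{14r\kappa}\Big\rfloor\Big\}.$$

Since $ps\le1$ and $\varepsilon\le\delta$, the hypothesis gives $\delta s\ge\frac12\sqrt C\,r^3\ln n$ for large $C$. Hence $\ell\ge1$ and $1\le v\le w$, and

$$\ell\ge\frac{s}{24r^2},\qquad w\ge\frac{\delta s}{28r\kappa},\qquad v\ge\frac{\varepsilon s+\ln n}{56r\kappa}.$$

For large $C$, the hypothesis now gives $p\ell\sqrt{vw}\ge1600$, and $\delta\le1/(Cr)$ gives $\ell\ge3200\kappa w$. These are the conditions of Lemma 10.

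**Blocks.** For each active $i$, fix a family attaining $t_i$. Pad it with empty paths to $k_i$ members and sort it by decreasing length. The *front* of a path with $x$ nodes consists of its first $\lfloor x/r\rfloor$ nodes. Divide the front into consecutive subpaths of $\ell$ nodes, ignoring the first one and any remainder. Call the others *blocks*.

Blocks avoid the first and last $\ell$ nodes of their path, and a path with $x$ nodes has at least $12rx/s-2$ blocks. For $j\le k_i$, the first $j$ paths of hospital $i$ have total length at least $js/r$, so they contain at least $10j$ blocks.

**The insertion rule.** Read the sequence of Lemma 6 linearly, starting with $a$. We maintain a cycle, initialized below. At the $j$th occurrence of hospital $i$, insert its $j$th path by Lemma 10, or skip that path if it has fewer than $2\kappa w$ nodes. For $H'$, take an unused block from the first $j$ paths of $i$. For $H$, take an unused block on the cycle that belongs to the preceding hospital in the sequence.

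Unused blocks remain intact, and skipped paths have no blocks. Each occurrence of a hospital consumes at most two of its blocks, one for its own insertion and one for the next. The initialization reserves at most eight more. Since $2j+8\le10j$, enough blocks are available.

Every pair examined in an insertion has a node in its block $H$, which no earlier step has examined. Thus each insertion fails with conditional probability at most $n^{-3}$.

**Slack instances.** Take the longest paths of the first two hospitals in the sequence. Let their first eight blocks be $K_1,\dots,K_8$ and $K'_1,\dots,K'_8$, and reserve them. Except with probability $2e^{-p\ell^2}$, there are random edges from $K_6$ to $K'_1$ and from $K'_6$ to $K_1$.

These edges create a cycle containing $K_j$ and $K'_j$ for $2\le j\le5$. Two prefixes and two suffixes are left over, each with at least $\ell$ nodes. Insert them by Lemma 10, using these four pairs of blocks. Their ends meet no blocks other than those numbered $1$, $6$, and $7$. Then follow the insertion rule from the third term onward.

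Hospital $i$ has at most $k_i+1$ inserted or skipped paths and hosts at most $k_i+2$ insertions. As $k_i\ge2$, it loses at most

$$3\kappa w(k_i+1)+\kappa w(k_i+2)\le7\kappa wk_i\le\delta t_i/2$$

nodes. Outside its front, what remains of each original path is a single subpath of the cycle. The fronts have at most $t_i/r$ nodes in total. So the cycle serves all hospitals.

The cycle also contains $K_8$ and $K'_8$. Lemma 8(b) gives an admissible path, except with probability $ne^{-p\lambda\ell}$.

**Tight instances.** Replace the family of $a$ by $\pi_{IR}$, which has at least $6k_a-2\ge k_a$ blocks. Close it into a cycle with a fictitious edge from its last node to $\alpha$. Follow the insertion rule, inserting nothing at occurrences of $a$. The fictitious edge lies in no block and survives. Deleting it leaves a path from $\alpha$.

As before, this path serves every $i\ne a$. Hospital $a$ only hosts insertions, at most $k_a$ of them, so it loses at most

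$$k_a\kappa(v-1)\le\frac{\varepsilon k_as}{14r}\le\frac{\varepsilon|\pi_{IR}|}{2}$$

nodes. Outside its front, $\pi_{IR}$ is intact, which gives (A2) for $a$. By Lemma 8(a), the path is admissible.

**Probability.** There are at most $n$ insertions. Moreover, $\ell,\lambda\ge\kappa w$ and $p\ell w\ge1$. The total failure probability is therefore at most $n^{-2}+(n+2)e^{-\kappa}\le1/n$. ∎

### 5.4 The Optimal Errors

**Corollary 11.** *Fix $1<c<2$, $c/2<\sigma<1$, and $\eta>0$, and let $p=n^{-c}$ and $s=\lfloor n^\sigma\rfloor$. Consider guarantees that hold with high probability on all instances with at most $n$ nodes. The following statements hold for both benchmarks and both adversaries, whether or not $\eta$-MTIC is also required. The implicit constants depend on $c$, $\sigma$, and $\eta$.*

1. *The optimal $\delta$ for a $\delta$-efficient, $\delta$-IR, and $\delta$-IC mechanism is $\Theta(\log n/(ps^2))$.*
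2. *If $\sigma>2c/3$, the optimal $\delta$ for a $\delta$-efficient, $0$-IR, and $\delta$-IC mechanism is $\Theta(\log n/(p^2s^3))$.*
3. *If $\sigma<2c/3$, no $0$-IR mechanism guarantees a constant fraction of the benchmark.*

*Proof.* For the upper bounds, apply Theorem 9 with $r=\max\{2,\lceil10/\eta\rceil\}$, with $\delta/4$ in place of $\delta$, and with $\varepsilon=\delta/4$ or $\varepsilon=0$.

For the lower bounds, let $\delta$ be a small constant times the stated expression. Then $\ln(1/\delta)=\Theta(\log n)$, and $\delta s\in\omega(\log n)$ because $ps\to0$. Theorem 3 applies.

Item 3 follows from Proposition 1 with $M\to\infty$ sufficiently slowly. ∎

## 6 Discussion

The quantity $ps^2$ counts the random edges between two segments of the benchmark, and it governs approximate guarantees. The quantity $p^2s^3$ counts the places where a chain can leave a segment and return without skipping a patient, and it governs exact individual rationality. Between the two thresholds, the altruist's hospital can be brought close to its stand-alone utility, but making it whole can cost nearly all welfare.

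Mechanism 1, like those of [5], solves NP-hard path problems, and our constants are large. Its role is to show that the lower bound cannot be improved.

We have not determined the optimal rate at which the gain from diverting can vanish. In the range of Corollary 11, Proposition 2 forces a relative gain of $\Omega(1/(ps^2))$ for nearly efficient mechanisms. Theorem 9 with $\varepsilon=\delta=1/(Cr)$ achieves $O\big((\log n/(ps^2))^{1/4}\big)$. Closing this gap remains open.

## References

[1] I. Ashlagi, F. Fischer, I. A. Kash, and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91, 2015.

[2] I. Ashlagi and A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. *Theoretical Economics* 9, 2014.

[3] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

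[4] A. Blum, I. Caragiannis, N. Haghtalab, A. D. Procaccia, E. B. Procaccia, and R. Vaish. Opting into optimal matchings. *SODA*, 2017.

[5] A. Blum and P. Gölz. Incentive-compatible kidney exchange in a slightly semi-random model. *EC*, 2021. arXiv:2106.11387.

[6] T. Bohman, A. Frieze, and R. Martin. How many random edges make a dense graph Hamiltonian? *Random Structures & Algorithms* 22, 2003.

[7] G. Csáji and T. Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

[8] A. Ferber and A. Mond. Minimum degree edge-disjoint Hamilton cycles in random directed graphs. arXiv:2502.01631, 2025.

[9] A. M. Frieze. An algorithm for finding Hamilton cycles in random directed graphs. *Journal of Algorithms* 9, 1988.

[10] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing* 8, 1999.

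[11] L. Pósa. Hamiltonian circuits in random graphs. *Discrete Mathematics* 14, 1976.

## Appendix A: Lower Bound for Incentive Compatibility

**Theorem 12.** *Let $\delta>0$ be sufficiently small and let $\Lambda=\ln(1/\delta)$. Suppose that $\delta s\ge\Lambda$ and $ps^2\delta\le10^{-3}\Lambda$. For every deterministic mechanism, there is a two-hospital instance with at most $4s+1$ nodes on which, with probability at least $1/3$, the mechanism is not both $\delta$-efficient for $\mathit{SOpt}^s$ and $\delta$-IC.*

*Proof.* Take the paths $X$ and $Y$ of Section 3.2 with $N=2s$, and put $d=\lceil10\delta s\rceil$. Instance $I^-$ has the planted edge $x_N\to y_{3d+1}$. Instance $I^+$ additionally has a node $z$ of hospital 1, with edges $x_{N-d}\to z\to y_1$. Couple the random edges so that hiding $z$ turns $I^+$ into $I^-$.

Apply Lemma 4 with $A=B=5d$ and $L=\Lambda/5$. This is allowed because

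$$pN(1+5d/L)\le552\,ps^2\delta/\Lambda<1/\sqrt2 .$$

Its conclusion fails with probability at most $\sqrt\delta$. Also, $z$ has a random edge with probability at most $4ps\le0.004$. Assume that neither happens and that the mechanism is $\delta$-efficient on both instances.

On $I^-$, the benchmark has at least $2N-3d$ nodes, so the output misses at most $3d+4\delta s<5d$ nodes. By Lemma 4, it misses $y_1,\dots,y_{3d}$. Hospital 1 therefore receives at least $N-4\delta s$.

On $I^+$, the benchmark has at least $2N-d+1$ nodes, so the output misses at most $d+4\delta s<3d$ nodes of $X\cup Y$. Remove $z$ from the output, treating a passage through it as a planted edge $x_{N-d}\to y_1$. The edge given by Lemma 4 cannot be $x_N\to y_{3d+1}$, since the output would then miss at least $3d$ nodes. So the highest visited node of $X$ is $x_{N-d}$, and hospital 1 receives at most $N-d+1$. But

$$(1+\delta)(N-d+1)\le N-8\delta s+1<N-4\delta s,$$

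so hiding $z$ violates $\delta$-IC.

The failure probabilities on the two instances thus sum to at least $0.996-\sqrt\delta\ge2/3$, and one of them is at least $1/3$. ∎
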